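# A Short Regret Analysis of Thompson Sampling for Multinomial Logit Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Oh and Iyengar that Thompson sampling with optimistic sampling has $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ worst-case regret in multinomial logit contextual bandits. We give a short, self-contained proof that recovers their bound with its explicit constants. The main observation is that the optimistic parameters contain a half-space, although the expected revenue is neither linear nor monotone. A single Gaussian sample is therefore optimistic with constant probability, whatever the assortment size, and the theorem holds for every number of samples. Markov's inequality then converts optimism into regret, with no truncation of the samples. The same estimation lemma also yields their $\widetilde{\mathcal O}(d\sqrt T)$ Bayesian regret bound.

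## 1 Introduction

A bandit algorithm has to learn an unknown reward model while earning from it. Thompson sampling (TS) does so by drawing a plausible parameter at random and acting as though the draw were correct. Its worst-case analysis usually has two parts. One shows that the draw is *optimistic* with constant probability, meaning that it promises at least the true optimal reward. One then shows that occasional optimism pays for the remaining rounds.

Both parts look harder in the multinomial logit (MNL) contextual bandit. Here the agent offers up to $K$ items, each with a $d$-dimensional feature vector, and the revenue depends nonlinearly on all their utilities. Oh and Iyengar [11] obtain optimism by overestimating every utility in the optimal assortment at once. To make this likely, they take itemwise maxima over $M\asymp\log K$ samples. They then bound the regret by conditioning on the samples being both optimistic and concentrated.

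This paper replaces each part by an argument of a few lines.

(a) Optimism follows from a single linear inequality in the sampled parameter (Lemma 1). The proof uses only $e^s\ge1+s$ and the fact that deleting an item cannot improve an optimal assortment.

(b) Comparing the sampled optimal revenue with its own mean bounds the regret by two second moments (Lemma 2). This adapts an argument of Russo [16] and needs no concentration event for the samples.

The resulting bound (Theorem 2) implies the main theorem of [11], saves a factor of order $\sqrt{\log T}$, and holds for all $M\ge1$. We use no lemma of [11] and no bandit theorem as a black box. Beyond elementary inequalities, the only result we quote is Hoeffding's lemma.

## 2 Related Work

The non-contextual MNL bandit was analyzed by [4] with confidence bounds and by [3] with TS. Both obtain optimism from coordinatewise overestimates, and [11] carried this approach to TS with contexts. Later work gives sharper bounds for confidence-bound algorithms [12, 13, 10] and a Bayesian guarantee for TS with pricing [18]. We know of no other proof of the worst-case theorem of [11].

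For linear bandits, the $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ bound is due to [5]. [2] gave a geometric proof based on a half-space of optimistic parameters, which [8] streamlined. Our Lemma 1 supplies such a half-space for the MNL model. It starts from the threshold form of assortment optimization used by [15], and it strengthens the monotonicity lemma of [4]. We have not found it in the literature.

The argument behind Lemma 2 is not new. [16] used it for randomized value functions in tabular reinforcement learning, and we put it in an abstract second-moment form. Second moments also drive the analysis of [6]. Among recent proofs, [14] control the sampled optimal value in generalized linear bandits through the Gaussian Poincaré and Cantelli inequalities. [9] obtain a simple analysis in linear bandits by changing the algorithm so that it is optimistic in expectation. Like them, we treat the perturbation by Cauchy–Schwarz. None of these analyses covers assortments.

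The supporting lemmas are standard in substance. The Gaussian mixture and the determinant potential follow [1], and the curvature and Lipschitz bounds appear in [11]. The Bayesian proof starts from the posterior-matching identity of [17]. We prove all of these in full.

## 3 Problem Formulation

### 3.1 Notations

We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $[N]=\{1,\dots,N\}$. The standard normal distribution function is $\Phi$. The feasible assortments are $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. Ties between maximizers are broken by a fixed rule.

### 3.2 MNL Contextual Bandits

In round $t$ the agent sees a feature $x_{ti}\in\mathbb R^d$ and a revenue $r_{ti}\in[-1,1]$ for each $i\in[N]$. These may depend on the past. Index $0$ denotes the outside option, with $x_{t0}=0$ and $r_{t0}=0$. The agent offers $S_t\in\mathcal S$, and the user's choice $c_t$ equals $i\in S_t\cup\{0\}$ with probability $p_{ti}(S_t,\theta^*)$, where $\theta^*$ is unknown and

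$$p_{ti}(S,\theta)=\frac{\exp(x_{ti}^\top\theta)}{1+\sum_{j\in S}\exp(x_{tj}^\top\theta)}.$$

Let $\mathcal F_t$ be the agent's information just before it randomizes in round $t$, including that round's features and revenues.

The expected revenue of $S$ under utilities $u\in\mathbb R^N$ is

$$f_t(S,u)=\frac{\sum_{i\in S}r_{ti}e^{u_i}}{1+\sum_{i\in S}e^{u_i}}.$$

We write $R_t(S,\theta)$ for its value at $u_i=x_{ti}^\top\theta$. With $S_t^*$ a maximizer of $R_t(\cdot,\theta^*)$, the regret is

$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\big[R_t(S_t^*,\theta^*)-R_t(S_t,\theta^*)\big].$$

Its average over a prior on $\theta^*$ is $\mathcal R_{\rm Bayes}(T)$. For a parameter $\lambda\ge1$, set

$$V_t=\lambda I+\sum_{\tau<t}\sum_{i\in S_\tau}x_{\tau i}x_{\tau i}^\top,\qquad w_t(S)=\max_{i\in S\cup\{0\}}\|x_{ti}\|_{V_t^{-1}},\qquad L=d\log\Big(1+\frac{TK}{d\lambda}\Big).$$

### 3.3 Assumptions

**Assumption 1.** *$\|\theta^*\|\le1$, and $\|x_{ti}\|\le1$ for all $t,i$.*

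**Assumption 2.** *There are a known closed convex set $\Theta\ni\theta^*$ and a constant $\kappa>0$ such that $p_{ti}(S,\theta)\,p_{t0}(S,\theta)\ge\kappa$ for all $t$, $S\in\mathcal S$, $i\in S$ and $\theta\in\Theta$.*

Necessarily $\kappa\le1/4$. The regularized maximum likelihood estimate (MLE) is

$$\hat\theta_t=\arg\min_{\theta\in\Theta}\Big\{\ell_t(\theta)+\frac\lambda2\|\theta\|^2\Big\},\qquad \ell_t(\theta)=-\sum_{\tau<t}\log p_{\tau c_\tau}(S_\tau,\theta).\tag{1}$$

The likelihood includes outside choices, as does the gradient equation used in [11].

Taking $\Theta=\mathbb R^d$ gives exactly the assumption and estimator of [11]. We allow other sets because that case, read literally, forces every feature to vanish: take $S=\{i\}$ and $\theta=sx_{ti}$ with $s\to\infty$. On the ball of radius $b\ge1$, Assumption 2 always holds with $\kappa=e^{-b}(1+Ke^b)^{-2}$. One proof covers all cases.

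## 4 Algorithm: TS-MNL

The first algorithm of [11] is exact posterior sampling.

**Algorithm 1** (TS-MNL). In each round $t$:

1. Draw $\widetilde\theta_t$ from the posterior law of $\theta^*$ given $\mathcal F_t$.
2. Offer a maximizer $S_t$ of $R_t(\cdot,\widetilde\theta_t)$ and observe $c_t$.

### 4.1 Bayesian Regret of TS-MNL

**Theorem 1.** *Suppose Assumptions 1 and 2 hold almost surely under the prior. For every $\lambda\ge1$, Algorithm 1 satisfies*

$$\mathcal R_{\rm Bayes}(T)\le\Big(\frac{\sqrt L}{\kappa}+\sqrt{\frac\lambda\kappa}\Big)\sqrt{2TL}.$$

With $\lambda=d$, the bound of [11, Theorem 1] reads $\mathcal O(1)+\kappa^{-1}(\sqrt{2L+2\log T}+\sqrt d)\sqrt{2TL}$. Theorem 1 implies it because $\kappa\le1$. The proof is in Appendix B.

## 5 Worst-Case Regret

When $\theta^*$ is fixed, the sample no longer has the same law as $\theta^*$, and we need a lower bound on the probability of optimism. It is enough to overestimate one weighted sum of the utilities.

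**Lemma 1** (A half-space is optimistic). *For each round $t$ there is a vector $g_t\in\mathbb R^d$, determined by $\theta^*$ and that round's features and revenues, with the following property. If $g_t^\top(\theta-\theta^*)\ge0$ and $u_i\ge x_{ti}^\top\theta$ for all $i\in[N]$, then*

$$f_t(S_t^*,u)\ge R_t(S_t^*,\theta^*).$$

The next lemma converts optimism into a regret bound for one round. It uses nothing about the MNL model or the sampling distribution.

**Lemma 2** (From optimism to regret). *Let $R$ and $w\ge0$ be fixed functions on $\mathcal S$, and let $R^*=\max_SR(S)$. Let $\widetilde R$ be a random function with maximizer $\widetilde S$. Suppose that, for a square-integrable random variable $\xi\ge0$ and a number $p>0$,*

$$|\widetilde R(S)-R(S)|\le\xi\,w(S)\quad\text{for all }S,\qquad\mathbb P\big(\widetilde R(\widetilde S)\ge R^*\big)\ge p.$$

*Then*

$$\mathbb E\big[R^*-R(\widetilde S)\big]\le\Big(1+\frac2p\Big)\sqrt{\mathbb E[\xi^2]\;\mathbb E[w(\widetilde S)^2]}.$$

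Both lemmas are proved in Appendix E.

## 6 TS-MNL with Optimistic Sampling

The second algorithm of [11] samples from a Gaussian centered at the MLE. We keep their radius

$$\alpha_T=\frac1{2\kappa}\sqrt{L+4\log T}+\frac{\sqrt\lambda}\kappa$$

and leave the sample size $M$ free.

**Algorithm 2** (TS-MNL with optimistic sampling). In each round $t$:

1. Draw $\widetilde\theta_t^{(1)},\dots,\widetilde\theta_t^{(M)}$ independently from $\mathcal N(\hat\theta_t,\alpha_T^2V_t^{-1})$.
2. Set $\widetilde u_{ti}=\max_jx_{ti}^\top\widetilde\theta_t^{(j)}$ and $\widetilde R_t(S)=f_t(S,\widetilde u_t)$.
3. Offer a maximizer $S_t$ of $\widetilde R_t$ and observe $c_t$.

### 6.1 Worst-Case Regret of TS-MNL with Optimistic Sampling

**Theorem 2.** *Under Assumptions 1 and 2, for every $M\ge1$ and $\lambda\ge1$, Algorithm 2 satisfies*

$$\mathcal R(T)\le2+47\,\alpha_T\sqrt{d+2+2\log M}\,\sqrt{2TL}.\tag{2}$$

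*In particular, with $\beta_T=\alpha_T\sqrt{2d\log(MT)}$,*

$$\mathcal R(T)\le8+\big(1+16\sqrt{e\pi}\big)\beta_T\sqrt{2TL}.\tag{3}$$

Theorem 2 of [11] takes $M=\big\lceil1-\log K/\log\big(1-1/(4\sqrt{e\pi})\big)\big\rceil$ and states

$$\mathcal R(T)\le\mathcal O(1)+16\sqrt{e\pi}\,\beta_T\Big(\sqrt{2TL}+\sqrt{\tfrac{8T}\lambda\log2T}\Big)+(\alpha_T+\beta_T)\sqrt{2TL}.$$

This is (3) with two nonnegative terms added. The case $M=1$ is the plain Gaussian approximation, which [11] evaluate only numerically.

For the proof, suppose the MLE is within $\sqrt2\,\alpha_T$ of $\theta^*$ in the $V_t$-norm. The first sample then lands in the half-space of Lemma 1 with probability at least $\Phi(-\sqrt2)>1/13$. We apply Lemma 2 and sum over rounds. Appendix D gives the details.

## 7 Discussions

The table shows where the proof has become shorter. Lemma numbers in the middle column are those of [11].

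| Step | Proof in [11] | Present proof |
|---|---|---|
| Optimism | Imported monotonicity, amplification by $M$ samples, union bound over items (Lemmas 1, 2, 15) | One half-space and one normal variable |
| Size of the samples | High-probability events (Lemmas 10, 13) | One second moment |
| Non-optimistic rounds | Infimum over concentrated samples, conditioning on optimism (Lemma 12) | Markov's inequality |
| Summation | Determinant potential and Azuma–Hoeffding (Lemmas 6–9, 14, 16) | Determinant potential |

Adapting a newer linear analysis such as [8] or [14] would still leave the first step to be done, and that step is specific to assortments. Lemma 1 makes it as easy as in linear bandits. It also shows that optimistic sampling is unnecessary for the worst-case guarantee, although it may still help in practice. We make no claim that the dependence on $d$ or $\kappa$ is optimal.

# Appendices

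## A Regularized Maximum Likelihood Estimation

Define the score at the true parameter and its normalized size by

$$Z_t=-\nabla\ell_t(\theta^*)=\sum_{\tau<t}\Big(x_{\tau c_\tau}-\sum_{i\in S_\tau}p_{\tau i}(S_\tau,\theta^*)\,x_{\tau i}\Big),\qquad\gamma_t=\|Z_t\|_{V_t^{-1}}.$$

**Lemma 3.** *For any policy, any fixed $\theta^*$ and any $t\le T$,*

$$\|\hat\theta_t-\theta^*\|_{V_t}\le\frac{\gamma_t}\kappa+\sqrt{\frac\lambda{2\kappa}}\qquad\text{and}\qquad\mathbb E\,e^{\gamma_t^2}\le e^{L/2}.$$

The proof (Appendix C) treats each user choice as one random variable. In [11], a scalar bound with variance proxy $1/4$ is applied to the item indicators of a round, which are dependent. That proxy can fail for their weighted sum. For $\theta^*=0$ and two items with scalar features $\pm1$, the score increment has variance $2/3>\frac14(1+1)$. We use the valid proxy $1/2$, which explains the factor $\sqrt2$ in Appendix D. The algorithm's radius $\alpha_T$ is unchanged.

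## B Proof of Theorem 1: Bayesian Regret Analysis

Both theorems use the following two facts, proved in Appendix C.

**Lemma 4.** *For nonempty $S$, $|f_t(S,u)-f_t(S,u')|\le\max_{i\in S}|u_i-u_i'|$. For empty $S$, both revenues are zero.*

**Lemma 5.** *On every trajectory, $\frac12\sum_{t=1}^Tw_t(S_t)^2\le\log\det(V_{T+1}/\lambda)\le L$.*

*Proof of Theorem 1.* Given $\mathcal F_t$, the vectors $\widetilde\theta_t$ and $\theta^*$ are independent with the same law. Hence $\mathbb E R_t(S_t^*,\theta^*)=\mathbb E R_t(S_t,\widetilde\theta_t)$. By Lemma 4, the regret of round $t$ is

$$\mathbb E\big[R_t(S_t,\widetilde\theta_t)-R_t(S_t,\theta^*)\big]\le\mathbb E\big[\|\widetilde\theta_t-\theta^*\|_{V_t}\,w_t(S_t)\big].$$

For i.i.d. vectors $X,X'$ we have $\mathbb E\|X-X'\|^2\le2\,\mathbb E\|X\|^2$. Apply this conditionally to $X=V_t^{1/2}(\theta^*-\hat\theta_t)$. Lemma 3 and Jensen's inequality give $\mathbb E\gamma_t^2\le L/2$, so

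$$\sqrt{\mathbb E\|\widetilde\theta_t-\theta^*\|_{V_t}^2}\le\sqrt{2\,\mathbb E\|\hat\theta_t-\theta^*\|_{V_t}^2}\le\frac{\sqrt L}\kappa+\sqrt{\frac\lambda\kappa}.$$

Cauchy–Schwarz finishes the proof, since Lemma 5 gives, for any policy,

$$\sum_{t=1}^T\sqrt{\mathbb E\,w_t(S_t)^2}\le\sqrt{T\,\mathbb E\sum_{t=1}^Tw_t(S_t)^2}\le\sqrt{2TL}.\tag{4}$$

∎

## C Proofs of Lemmas for Theorem 1

### C.1 Proof of Lemma 3

Fix $v\in\mathbb R^d$. In a given round $\tau$, write $a_i=v^\top x_{\tau i}$ for $i\in S_\tau\cup\{0\}$, so that $a_0=0$.

*Curvature.* Let $\theta\in\Theta$ and $p_i=p_{\tau i}(S_\tau,\theta)$. Round $\tau$ contributes to $v^\top\nabla^2\ell_t(\theta)v$ the variance of $a$ under $p$, which is

$$\sum_{i<j}p_ip_j(a_i-a_j)^2\ge\sum_{j\in S_\tau}p_0p_ja_j^2\ge\kappa\sum_{j\in S_\tau}a_j^2.$$

Thus $\nabla^2\ell_t\succeq\kappa(V_t-\lambda I)$ on $\Theta$.

Put $h=\hat\theta_t-\theta^*$, and note that $2h^\top\hat\theta_t=\|h\|^2+\|\hat\theta_t\|^2-\|\theta^*\|^2\ge\|h\|^2-1$. Use first-order optimality in (1), and integrate the Hessian from $\theta^*$ to $\hat\theta_t$:

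$$0\ge h^\top\big(\nabla\ell_t(\hat\theta_t)+\lambda\hat\theta_t\big)\ge-h^\top Z_t+\kappa\big(\|h\|_{V_t}^2-\lambda\|h\|^2\big)+\frac\lambda2\big(\|h\|^2-1\big).$$

As $\kappa\le1/4$, this gives

$$\kappa\|h\|_{V_t}^2+\frac\lambda4\|h\|^2\le\gamma_t\|h\|_{V_t}+\frac\lambda2.\tag{5}$$

The first claim follows, because $y^2\le by+c$ with $b,c\ge0$ implies $y\le b+\sqrt c$.

*Noise.* Hoeffding's lemma [7] states that $\mathbb Ee^{X-\mathbb EX}\le e^{b^2/8}$ if $X$ takes values in an interval of length $b$. Given $\mathcal F_\tau$ and $S_\tau$, it applies to $X=a_{c_\tau}$ with $b^2=\max_{i,j}(a_i-a_j)^2\le2\sum_ia_i^2$. Applying it successively for $\tau=t-1,\dots,1$ yields

$$\mathbb E\exp\Big(v^\top Z_t-\frac14\|v\|_{V_t}^2\Big)\le\exp\Big(-\frac\lambda4\|v\|^2\Big).$$

Integrate over $v\in\mathbb R^d$, using Tonelli's theorem and completing the square. After cancelling $(4\pi)^{d/2}$, we obtain

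$$\mathbb E\big[e^{\gamma_t^2}(\det V_t)^{-1/2}\big]\le\lambda^{-d/2}.$$

The second claim follows, since $\det V_t\le\det V_{T+1}\le\lambda^de^L$ by Lemma 5. ∎

### C.2 Proof of Lemma 4

Let $p_i$ be the choice probabilities under $u$, and let $f=f_t(S,u)$. Then $\partial f/\partial u_i=p_i(r_{ti}-f)$ for $i\in S$, and

$$\sum_{i\in S}p_i|r_{ti}-f|\le\Big(\sum_{i\in S\cup\{0\}}p_i(r_{ti}-f)^2\Big)^{1/2}\le1.$$

The last step holds because a random variable in $[-1,1]$ has variance at most $1$. Now integrate along the segment from $u$ to $u'$. ∎

### C.3 Proof of Lemma 5

Let $x$ be a feature attaining $w_t(S_t)$. Then $V_{t+1}\succeq V_t+xx^\top$, so

$$\det V_{t+1}\ge\big(1+w_t(S_t)^2\big)\det V_t.$$

We have $w_t(S_t)\le1$ since $\lambda\ge1$, and $\log(1+s)\ge s/2$ on $[0,1]$. Taking logarithms and summing proves the first inequality. The second is the AM–GM inequality for the eigenvalues of $V_{T+1}$, whose sum is at most $d\lambda+TK$. ∎

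## D Proof of Theorem 2: Worst-Case Regret Analysis

Let $\mathcal E_t=\{\gamma_t^2\le L/2+2\log T\}$, an event in $\mathcal F_t$. By Lemma 3 and Markov's inequality, $\mathbb P(\mathcal E_t^c)\le T^{-2}$. On $\mathcal E_t$, Lemma 3 also gives

$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt2\,\alpha_T.\tag{6}$$

Fix a history in $\mathcal E_t$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. We check the two hypotheses of Lemma 2 for $R=R_t(\cdot,\theta^*)$, $\widetilde R=\widetilde R_t$ and $w=w_t$.

### D.1 Bounding the Probability of Optimism

The variable $g_t^\top(\widetilde\theta_t^{(1)}-\theta^*)$ is normal with standard deviation $s=\alpha_T\|g_t\|_{V_t^{-1}}$. By (6), its mean is at least $-\sqrt2\,s$. It is therefore nonnegative with probability at least $\Phi(-\sqrt2)=0.0786\ldots>1/13$. This also holds, trivially, if $g_t=0$.

When it is nonnegative, Lemma 1 with $\theta=\widetilde\theta_t^{(1)}$ and $u=\widetilde u_t$ gives

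$$\widetilde R_t(S_t)\ge\widetilde R_t(S_t^*)\ge R_t(S_t^*,\theta^*).$$

So we may take $p=1/13$.

### D.2 Bounding the Sampling Error

Write $\widetilde\theta_t^{(j)}=\hat\theta_t+\alpha_TV_t^{-1/2}\zeta_j$ with $\zeta_j\sim\mathcal N(0,I)$. Put $m=\max_j\|\zeta_j\|$ and $\xi=\alpha_T(\sqrt2+m)$. By (6), $|\widetilde u_{ti}-x_{ti}^\top\theta^*|\le\xi\|x_{ti}\|_{V_t^{-1}}$ for every $i$. Lemma 4 then gives

$$|\widetilde R_t(S)-R_t(S,\theta^*)|\le\xi\,w_t(S)\quad\text{for all }S.$$

By Jensen's inequality, $\exp(\mathbb E_tm^2/4)\le\sum_j\mathbb E_te^{\|\zeta_j\|^2/4}=M2^{d/2}$. Since $(\sqrt2+m)^2\le3(2+m^2/2)$, we get

$$\mathbb E_t\xi^2\le3\alpha_T^2(d+2+2\log M).$$

### D.3 Combining the Results

Here $1+2/p=27$, and $27\sqrt3<47$. On $\mathcal E_t$, Lemma 2 therefore gives

$$\mathbb E_t\big[R_t(S_t^*,\theta^*)-R_t(S_t,\theta^*)\big]\le47\,\alpha_T\sqrt{d+2+2\log M}\,\sqrt{\mathbb E_tw_t(S_t)^2}.$$

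Off $\mathcal E_t$ the regret of the round is at most $2$, so these events contribute at most $2/T$ in total. Taking expectations and using Jensen's inequality and (4) proves (2).

If $T\ge5$, then $2d\log T\ge3d\ge d+2$, so $d+2+2\log M\le2d\log(MT)$. Since $47<1+16\sqrt{e\pi}=47.75\ldots$, (3) follows from (2). If $T\le4$, the regret is at most $8$. ∎

**Remark 1** (Unknown horizon). As in [11], round $t$ may use $\alpha_t$ in place of $\alpha_T$. Apply Lemma 3 and define $\mathcal E_t$ with horizon $t$. Since $\alpha_t\le\alpha_T$, the only change in (2) is that the additive constant becomes $2\sum_tt^{-2}<4$.

**Remark 2** (Unconstrained MLE). For large enough $\lambda$, the unconstrained MLE can be used even when Assumption 2 holds only on the ball $\Theta$ of radius $3$. Suppose $\kappa\lambda\ge L/2+2\log T$, which holds for $\lambda=\kappa^{-1}(d\log(1+TK)+2\log T)$. On $\mathcal E_t$, (5) gives

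$$\frac\lambda4\|h\|^2\le\frac{\gamma_t^2}{4\kappa}+\frac\lambda2\le\frac{3\lambda}4.$$

Hence $\|\hat\theta_t\|\le1+\sqrt3<3$, and by convexity $\hat\theta_t$ is also the unconstrained minimizer. The proof uses the estimator only on $\mathcal E_t$, so Theorem 2 holds for that version too.

## E Proofs of Lemmas for Theorem 2

### E.1 Proof of Lemma 1

Drop the index $t$. Put $z=R(S^*,\theta^*)$ and $u_i^*=x_i^\top\theta^*$. Clearing the denominator shows that $f(S,u)-z$ has the same sign as

$$F(S,u)=\sum_{i\in S}(r_i-z)e^{u_i}-z.$$

In particular $F(S^*,u^*)=0$. For $i\in S^*$, let $b_i=(r_i-z)e^{u_i^*}$. The set $S^*\setminus\{i\}$ is feasible, so optimality of $S^*$ gives $-b_i=F(S^*\setminus\{i\},u^*)\le0$. Thus $b_i\ge0$.

Set $g=\sum_{i\in S^*}b_ix_i$. For $\theta$ and $u$ as in the lemma, $e^s-1\ge s$ gives

$$F(S^*,u)=\sum_{i\in S^*}b_i\big(e^{u_i-u_i^*}-1\big)\ge\sum_{i\in S^*}b_i(u_i-u_i^*)\ge g^\top(\theta-\theta^*)\ge0.$$

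Hence $f(S^*,u)\ge z$. ∎

### E.2 Proof of Lemma 2

Let $J=\widetilde R(\widetilde S)$ and $B=\sqrt{\mathbb E[\xi^2]\,\mathbb E[w(\widetilde S)^2]}$. For every fixed $S$,

$$\mathbb EJ\ge\mathbb E\widetilde R(S)\ge R(S)-w(S)\,\mathbb E\xi.$$

The outer inequality is deterministic and holds for all $S$, so we may substitute $S=\widetilde S$ in it. Subtracting the result from $J\le R(\widetilde S)+\xi w(\widetilde S)$ gives

$$J-\mathbb EJ\le(\xi+\mathbb E\xi)\,w(\widetilde S).$$

The right side is nonnegative, and its mean is at most $2B$ by Cauchy–Schwarz. With probability at least $p$, the left side is at least $R^*-\mathbb EJ$. Markov's inequality therefore gives $R^*-\mathbb EJ\le2B/p$, a bound that is trivial if $R^*\le\mathbb EJ$. Adding $\mathbb E[J-R(\widetilde S)]\le\mathbb E[\xi w(\widetilde S)]\le B$ completes the proof. ∎
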